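\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eopt}{\mathbb{E}_{\textnormal{opt}}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\qbin}[2]{\genfrac{[}{]}{0pt}{}{#1}{#2}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\avg}{avg}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{problem}{Problem}

\begin{document}

\title{The Structure of Optimal Linear Codes for the Coverage Depth Problem at All Large Lengths}
\author{Claude}
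\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal coverage depth problem asks which linear $[n,k]_q$ codes minimize the expected number of random reads needed to recover the stored data. We describe the optimal codes for every length that is large compared with the dimension, or with the redundancy. Let $h$ be either of these, and let $N=(q^h-1)/(q-1)$. For $n\ge Kq^2hN$, with $K$ an absolute constant, the generator (respectively, parity-check) matrix of every optimal code consists of $\lfloor n/N\rfloor$ simplex matrices and a remainder with pairwise non-proportional columns. For binary codes of dimension $h$, the order $hN$ of this threshold is sharp. For $n\ge q^{12h}$, the remainder must be a parity-check matrix of a code with the largest possible minimum distance. This gives closed formulas for the optimum when that code can be MDS, and shows that the problem contains the classical problem of finding the best minimum distance. For redundancy $h$ and $n\ge KhN^{h+1}$, we characterize the optimal codes and prove that they are also the best linear codes for every number of reads and every erasure probability.
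\end{abstract}

\section{Introduction}
In a DNA storage system, data is encoded into a collection of short strands that are kept together in one container. The sequencer cannot be pointed at a chosen strand. Each read returns a random one, so strands are read repeatedly before enough distinct ones have been seen to decode. Since reads are slow and costly, one wants a code that needs few of them.

This is the \emph{coverage depth problem} of~\cite{cover}, where MDS codes were shown to be optimal whenever they exist. Bertuzzo, Ravagnani and Yaakobi~\cite{bry} asked what happens over fields that are too small for MDS codes. They computed the expected number of reads for simplex and Hamming codes, conjectured that simplex codes are optimal, and posed the problem of finding an optimal code for given $n$, $k$ and $q$. Further families were evaluated in~\cite{bry2}. The simplex conjecture was proved in~\cite{gross} and~\cite{kong}, and~\cite{gross} also shows that random linear codes of constant rate are within an additive constant of the MDS bound. The limiting value of a related quantity, the largest proportion of bases in a family of vectors, was studied in~\cite{eil,pww}.

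For given $k$ and $q$, MDS and simplex codes account for finitely many lengths. This paper treats all large lengths, both for fixed dimension and for fixed redundancy. We consider linear codes and uniform, error-free reads throughout.

Our model is the minimum distance problem. For binary codes of fixed dimension, the Griesmer bound is attained for all large distances by deleting subspaces from copies of the simplex code~\cite{ss,bm}. We find that coverage depth also has a periodic solution at large lengths, but of a different kind. Let $h$ be the dimension or the redundancy, let $N$ be the length of the simplex code of dimension $h$, and let $K$ be an absolute constant specified below.
\begin{itemize}
\item For $n\ge Kq^2hN$, an optimal code repeats all projective points as evenly as possible (Theorem~\ref{thm:structure}). For binary codes of large dimension $h$, this fails at a length close to $hN/60$ (Theorem~\ref{thm:sharp}).
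\item For $n\ge q^{12h}$, the $n \bmod N$ points that occur once more than the others define a code with the best minimum distance and the fewest words of that weight (Theorems~\ref{thm:arc} and~\ref{thm:distance}). A general formula for the optimal coverage depth would therefore determine the best minimum distance of linear codes, and in particular decide the MDS conjecture (Corollary~\ref{cor:hard}).
\item For redundancy $h$ and $n\ge KhN^{h+1}$, the optimal codes are given by a lexicographic rule that depends only on $n\bmod N$. They have the largest number of information sets of every size (Theorem~\ref{thm:universal}).
\end{itemize}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:near} estimates the expectation near the simplex code, with errors that are controlled uniformly in $h$, and Section~\ref{sec:structure} deduces the structure theorem. Sections~\ref{sec:balanced} and~\ref{sec:universal} study the remaining columns. Section~\ref{sec:estimates} gives asymptotic estimates and proves that the threshold has the right order.

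\section{Problem Statement}\label{sec:problem}
Let $q$ be a prime power and let $H_n$ be the $n$-th harmonic number. For an $[n,k]_q$ code $\mC$, draw columns of a generator matrix uniformly and independently. We write $\E[\mC]$ for the expected number of draws until the drawn columns have rank $k$. It does not depend on the generator matrix.

\begin{problem}[see {\cite[Problem~2]{bry}}]\label{prob}
Determine the minimum $\Eopt[n,k]_q$ of $\E[\mC]$ over all $[n,k]_q$ codes, and the codes that attain it. We call these codes \textbf{optimal}.
\end{problem}

The following two cases are known.

\begin{theorem}[see~\cite{cover}]\label{thm:mds}
Every $[n,k]_q$ code $\mC$ satisfies $\E[\mC]\ge n(H_n-H_{n-k})$, with equality exactly for MDS codes.
\end{theorem}

\begin{theorem}[see~\cite{gross,kong}]\label{thm:simplex}
The $q$-ary simplex code $\mS$ of dimension $k$ is optimal.
\end{theorem}

We also use the duality formula of~\cite[Proposition~2 and Lemma~1]{bry}. Let $I_s(\mC)$ be the number of linearly independent $s$-sets of columns of a parity-check matrix of $\mC$. It equals the number of information sets of size $n-s$, and
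\begin{equation}\label{eq:dual}
\E[\mC]=nH_n-\sum_{s=1}^{n-k}\frac{I_s(\mC)}{\binom{n-1}{s-1}}.
\end{equation}

\begin{notation}
Let $2\le h<n$. We describe a code by an $h\times n$ matrix of rank $h$, in one of two ways.
\begin{itemize}
\item Case (G): $k=h$, and the matrix is a generator matrix.
\item Case (P): $k=n-h$, and it is a parity-check matrix.
\end{itemize}
Let $\mP$ be the set of \emph{points}, i.e., of one-dimensional subspaces of $\F_q^h$. Put $N_i=(q^i-1)/(q-1)$ and $N=N_h=|\mP|$, and write
\[
n=aN+b,\qquad 0\le b<N.
\]
\end{notation}

The matrix of an optimal code has no zero column. Indeed, replace such a column by a non-zero one. In case (G) the number of draws never increases, and it decreases when the first $h$ draws form a basis containing the new column. In case (P) no $I_s$ decreases, and $I_1$ increases. We can therefore describe the candidates by the number $m(p)$ of columns on each point $p$.

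\begin{definition}
A code is \textbf{balanced} if its matrix has no zero column and $m(p)\in\{a,a+1\}$ for all $p\in\mP$. Its \textbf{remainder} is the set $B$ of the $b$ points with $m(p)=a+1$.
\end{definition}

Up to scaling and permuting columns, the matrix of a balanced code consists of $a$ generator matrices of the simplex code, followed by the points of $B$.

\section{Performance Near the Simplex Code}\label{sec:near}
For a probability distribution $\mu$ on $\mP$, let $P_s(\mu)$ be the probability that $s$ independent draws from $\mu$ have rank $\min\{s,h\}$. This is a homogeneous polynomial of degree $s$ in $\mu$. Let $u$ be the uniform distribution. For a function $\delta$ on $\mP$ and a subspace $W$, we write $\delta(W)$ for the sum of $\delta$ over the points of $W$. Norms and inner products are not normalized.

\begin{definition}
An \textbf{objective} is a function
\[
\Phi(\mu)=\sum_{s\ge2}w_s\,(P_s(\mu)-1)
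\]
of one of two types. In the first, $w_s=1$ for $s\ge h$ and $w_s=0$ for $s<h$. In the second, the $w_s$ are non-negative, not all zero, and vanish for $s>h$.
\end{definition}

Let $\mu=m/n$. In case (G) we have $\E[\mC]=h-\Phi(\mu)$, with $\Phi$ of the first type. In case (P) we have $I_s(\mC)=n^sP_s(\mu)/s!$, so by~\eqref{eq:dual} minimizing $\E[\mC]$ means maximizing an objective of the second type.

We start with a global fact. It combines a theorem of Br\"and\'en and Huh with a standard symmetry argument.

\begin{lemma}\label{lem:ray}
For every objective $\Phi$ and distribution $\mu$, the function $t\mapsto\Phi(u+t(\mu-u))$ is non-increasing on $[0,1]$.
\end{lemma}
\begin{proof}
We have $P_s(\mu)=s!\sum_{\alpha\in J}\mu^\alpha/\alpha!$, where $J$ is the set of multiplicity vectors of size $s$ and rank $\min\{s,h\}$. For $s\le h$, this is the set of bases of a matroid, so it is M-convex. For $s>h$, it is the Minkowski sum of such a set and the set of all multiplicity vectors of size $s-h$. Minkowski sums of M-convex sets are M-convex~\cite[Theorem~4.23]{murota}.

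When $J$ is M-convex, the polynomial $\sum_{\alpha\in J}\mu^\alpha/\alpha!$ is log-concave on the positive orthant~\cite[Theorems~2.30 and~3.10]{bh}, and hence on its closure. Moreover, $P_s$ is invariant under $\mathrm{GL}_h(\F_q)$, which is transitive on $\mP$. Averaging over the group shows that $P_s$ is largest at $u$. By log-concavity, it is then non-increasing along every segment starting at $u$.
\end{proof}

The main tool of this section is a bound on third derivatives that does not involve $N$. Put
\[
\tau_s=(1+1/h)^s\,q^{\min\{s,h\}-s}.
\]

\begin{lemma}\label{lem:third}
Let $\mu$ be a distribution with $\|\mu-u\|_1\le 1/(qh)$. Let $\eta,\delta\in\mathbb{R}^{\mP}$, with $\sum_p\delta(p)=0$. Then
\[
\big|D^3P_s(\mu)[\eta,\delta,\delta]\big|\le q^2s^3\tau_s\,\|\eta\|_1\|\delta\|_2^2 .
\]
\end{lemma}
\begin{proof}
We may assume $s\ge3$. Let $U$ be a subspace of codimension $i\ge1$. Group the points $p$ outside $U$ into classes according to the space $U+p$. Let $z_c$ be the sum of $\delta$ over the class $c$, and let $z_0=\delta(U)=-\sum_cz_c$.

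For a hyperplane $H\supseteq U$ we have $\delta(H)=-\sum_{c\not\subseteq H}z_c$. Among these hyperplanes, $q^{i-1}$ miss a given class and $(q-1)q^{i-2}$ miss two given classes. Therefore
\begin{equation}\label{eq:hyper}
\sum_{H\supseteq U}\delta(H)^2=q^{i-2}\Big((q-1)z_0^2+\sum_cz_c^2\Big).
\end{equation}
For $U=0$ this reads $\sum_H\delta(H)^2=q^{h-2}\|\delta\|_2^2$.

Let $\chi(p_1,\dots,p_s)$ indicate that the rank is $\min\{s,h\}$. The derivative equals $s(s-1)(s-2)$ times
\[
\sum_{p_1,p_4,\dots,p_s}\eta(p_1)\mu(p_4)\cdots\mu(p_s)\,Q,
\]
where $Q=\sum_{p_2,p_3}\delta(p_2)\delta(p_3)\chi(p_1,\dots,p_s)$.

Take $U=p_1+p_4+\dots+p_s$ and $t=\min\{s,h\}-\dim U$. If $t=0$ or $t\ge3$, then $\chi$ does not depend on $p_2,p_3$, so $Q=0$. If $t=1$, then $U$ is a hyperplane, because $\dim U\le s-2$, and $Q=-z_0^2$. If $t=2$, then $Q=z_0^2-\sum_cz_c^2$. In the last two cases $i\ge h-\min\{s,h\}+1$. By~\eqref{eq:hyper}, we always have
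\[
|Q|\le q^{1+\min\{s,h\}-h}\sum_{H\supseteq U}\delta(H)^2 .
\]
Every hyperplane satisfies $\mu(H)\le(1+1/h)/q$. It thus contains $p_4,\dots,p_s$ with probability at most $(1+1/h)^sq^{3-s}$. Summing over $H$ and $p_1$ gives the claim.
\end{proof}

It follows that every objective is almost a multiple of $-\|\mu-u\|_2^2$ near $u$, up to an additive constant. The error is small enough to detect the move of a single column.

\begin{proposition}\label{prop:quad}
For every objective $\Phi$ there is $\lambda>0$ with the following property. Let $\mu=u+\delta$ and $\mu'=u+\delta'$ be distributions with $\|\delta\|_1,\|\delta'\|_1\le1/(qh)$ and $\|\delta'\|_2\le\|\delta\|_2$. Then
\begin{multline*}
\big|\Phi(\mu')-\Phi(\mu)-\lambda(\|\delta\|_2^2-\|\delta'\|_2^2)\big|\\
\le 5000\,q^2h\lambda\,\|\mu'-\mu\|_1\|\delta\|_2^2 .
\end{multline*}
\end{proposition}
\begin{proof}
For uniform draws, let
\[
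\theta_s=\Pr[\chi=1\mid p_1\ne p_2]-\Pr[\chi=1\mid p_1=p_2]\ge0 .
\]
Put $\lambda_s=\binom s2\theta_s$ and $\lambda=\sum_sw_s\lambda_s$. For $2\le s\le h$ we have
\[
\theta_s=\prod_{i=2}^{s-1}(1-N_i/N)\ge\prod_{j\ge1}(1-2^{-j})>\frac14,
\]
so $\lambda_s\ge s^2/16$. For $s>h$, a union bound over hyperplanes gives $\theta_s\le Nq^{2-s}$. Hence $0<\lambda<\infty$.

The group $\mathrm{GL}_h(\F_q)$ is doubly transitive on $\mP$. For vectors $\eta,\xi$ with sum zero, this gives $DP_s(u)[\eta]=0$ and $D^2P_s(u)[\eta,\xi]=-2\lambda_s\langle\eta,\xi\rangle$. Take $\eta=\mu'-\mu$ and $\delta_t=\delta+t\eta$, with $0\le t\le1$. By Taylor's formula and Lemma~\ref{lem:third},
\[
\big|DP_s(u+\delta_t)[\eta]+2\lambda_s\langle\eta,\delta_t\rangle\big|
\le\tfrac12q^2s^3\tau_s\|\eta\|_1\|\delta\|_2^2 .
\]
Integrate over $t$ and sum with the weights $w_s$. It remains to check that $\frac12\sum_sw_ss^3\tau_s\le5000h\lambda$.

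For the second type, $\frac12s^3\tau_s\le8eh\lambda_s$ for each $2\le s\le h$. For the first type, $\lambda\ge h^2/16$ and $\tau_{h+j}\le e(3/4)^j$. The sum is then at most
\[
\frac{eh^3}{2}\sum_{j\ge0}(1+j/2)^3(3/4)^j<266h^3<5000h\lambda.\qedhere
\]
\end{proof}

\section{A Structure Result}\label{sec:structure}
From now on $K=30000$; we have not tried to optimize this value. We work under the condition
\begin{equation}\label{eq:cond}
n\ge Kq^2h\sqrt{b(N-b)} .
\end{equation}
It holds for every $n\ge Kq^2hN$, and also for shorter lengths that are close enough to a positive multiple of $N$.

\begin{theorem}\label{thm:structure}
Assume~\eqref{eq:cond}. In both cases (G) and (P), every optimal code is balanced.

More generally, let $\Phi$ be an objective, and let $m$ maximize $\Phi(m/n)$ among the multiplicity functions of size $n$ and rank $h$. Then $m$ takes values in $\{a,a+1\}$.
\end{theorem}
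\begin{proof}
It suffices to prove the second statement. Put
\[
\rho=\frac1n\sqrt{\frac{b(N-b)}{N}},\qquad
\rho_0=\frac1{15000\,q^2h\sqrt N}.
\]
Condition~\eqref{eq:cond} says that $2\rho\le\rho_0$. Let $u+\xi$ be a distribution with $\|\xi\|_2\le\rho_0$. Then $\|\xi\|_1\le1/(15000q^2h)$, and Proposition~\ref{prop:quad} with $\mu'=u$ gives
\begin{equation}\label{eq:twosided}
\tfrac23\lambda\|\xi\|_2^2\le\Phi(u)-\Phi(u+\xi)\le\tfrac43\lambda\|\xi\|_2^2 .
\end{equation}

Write $m/n=u+\delta$. We first show that $\|\delta\|_2\le2\rho$. A balanced multiplicity function of rank $h$ exists because $n>h$, and its distribution is at distance $\rho$ from $u$. Hence $\Phi(u)-\Phi(m/n)\le\frac43\lambda\rho^2$. Suppose that $\|\delta\|_2>2\rho$, and let $\rho'=\min\{\|\delta\|_2,\rho_0\}$. Then $\rho'>0$ and $\rho'\ge2\rho$. Lemma~\ref{lem:ray} and~\eqref{eq:twosided} give
\[
\Phi(u)-\Phi(m/n)\ge\tfrac23\lambda\rho'^2>\tfrac43\lambda\rho^2,
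\]
a contradiction.

Now suppose that $m(p)\ge m(p')+2$ for two points $p,p'$. Move one column from $p$ to $p'$. The new function $m'$ still has rank $h$. With $m'/n=u+\delta'$ we have
\[
\|\delta\|_2^2-\|\delta'\|_2^2=\frac{2(m(p)-m(p')-1)}{n^2}\ge\frac2{n^2}.
\]
By Proposition~\ref{prop:quad},
\[
\Phi(m'/n)-\Phi(m/n)\ge\frac{2\lambda}{n^2}\big(1-20000\,q^2hn\rho^2\big).
\]
Since $\sqrt{b(N-b)}\le N/2$, condition~\eqref{eq:cond} gives $n\rho^2\le1/(2Kq^2h)$. The right-hand side is therefore positive, which contradicts the choice of $m$.
\end{proof}

\begin{remark}
Condition~\eqref{eq:cond} always holds when $N$ divides $n$. Repeated simplex codes and their duals, including Hamming codes, are thus the only optimal codes with their parameters, up to equivalence. In particular, we recover Theorem~\ref{thm:simplex}.
\end{remark}

\section{Performance of Balanced Codes}\label{sec:balanced}
It remains to choose the remainder. In this section we assume $a\ge1$. Then
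\begin{equation}\label{eq:quarter}
a(N-N_i)\ge n/4\qquad\text{for }0\le i<h.
\end{equation}
For $0\le j\le b$ and $0\le t\le h$, let
\[
\gamma(j,t)=\sum_{i=1}^{h-t}
\frac{(-1)^{i-1}q^{\binom i2}\qbin{h-t}{i}_q\;n\,j!}{\prod_{l=0}^{j}(n-aN_{h-i}-l)} .
\]
For $0\le j\le s\le h$, let
\[
e_{j,s}=\frac1{(s-j)!}\prod_{i=j}^{s-1}a(N-N_i).
\]
We write $I_j(B)$ for the number of independent $j$-subsets of a set $B\subseteq\mP$.

\begin{proposition}\label{prop:formula}
Let $\mC$ be balanced, with remainder $B$. In case (G),
\begin{equation}\label{eq:G}
\E[\mC]=\sum_{A\subseteq B}\gamma(|A|,\rk A),
\end{equation}
and $\gamma(j,0)>\gamma(j,1)>\dots>\gamma(j,h)=0$. In case (P),
\begin{equation}\label{eq:P}
I_s(\mC)=\sum_{j=0}^{s}I_j(B)\,e_{j,s}\qquad\text{for }0\le s\le h.
\end{equation}
\end{proposition}
\begin{proof}
Split the columns into $aN$ simplex columns and the $b$ columns of $B$. Give a sequence of $s\ge0$ columns the weight $n^{-s}$. In case (G), $\E[\mC]$ is the total weight of the sequences that do not span $\F_q^h$.

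Fix a $j$-set $A\subseteq B$. An \emph{$A$-sequence} is a sequence whose set of columns from $B$ is exactly $A$. Let $W$ be a subspace of codimension $i\ge1$. Cutting at the first occurrences of the elements of $A$, we see that the $A$-sequences whose simplex columns lie in $W$ have total weight
\[
\frac{j!}{n^j}\prod_{l=0}^{j}\Big(1-\frac{aN_{h-i}+l}{n}\Big)^{-1}.
\]
M\"obius inversion in the lattice of subspaces gives
\begin{equation}\label{eq:mobius}
\mathbf 1[U\ne\F_q^h]=\sum_{i\ge1}\ \sum_{\substack{W\supseteq U\\ \operatorname{codim}W=i}}(-1)^{i-1}q^{\binom i2}.
\end{equation}
Hence $\gamma(j,t)$ is the total weight of the $A$-sequences whose simplex columns, together with a fixed $t$-dimensional subspace, do not span $\F_q^h$. Taking this subspace to be the span of $A$ proves~\eqref{eq:G}. Taking nested subspaces proves the strict inequalities.

For~\eqref{eq:P}, note that an independent $j$-set extends to an independent $s$-set by simplex columns in $e_{j,s}$ ways.
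\end{proof}

\begin{notation}
For $B\subseteq\mP$, let $d(B)$ be the largest $d\le h+1$ such that all subsets of $B$ with fewer than $d$ elements are independent. Let $d^*$ be the maximum of $d(B)$ over all $b$-sets. We call $B$ an \emph{arc} if $d(B)=h+1$.
\end{notation}

For $b>h$, the number $d(B)$ is the minimum distance of the code with parity-check matrix $B$. Thus $d^*$ is the largest minimum distance of a $[b,b-h]_q$ code, and arcs correspond to MDS codes. Arcs exist for every $b\le\max\{h,q\}+1$.

\begin{theorem}\label{thm:arc}
Assume~\eqref{eq:cond}, $a\ge1$, and that an arc of size $b$ exists. In both cases, the optimal codes are exactly the balanced codes whose remainder is an arc. Moreover,
\begin{align*}
\Eopt[n,h]_q&=\sum_{j=0}^{\min\{b,h\}}\binom bj\gamma(j,j),\\
\Eopt[n,n-h]_q&=nH_n-\sum_{s=1}^h\sum_{j=0}^s\frac{\binom bj\,e_{j,s}}{\binom{n-1}{s-1}} .
\end{align*}
\end{theorem}
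\begin{proof}
Arcs are the sets in which every subset $A$ has the largest conceivable rank, $\min\{|A|,h\}$. The statement follows from Theorem~\ref{thm:structure}, Proposition~\ref{prop:formula} and~\eqref{eq:dual}.
\end{proof}

When there is no arc, dependent sets of different sizes must be weighed against each other. The next lemma says that the smallest ones decide.

\begin{lemma}\label{lem:compare}
Let $a\ge1$ and $1\le g\le\min\{b,h\}$. Then
\begin{align}
\gamma(g,g-1)-\gamma(g,g)&\ge\frac{g!}{4^hn^g},\label{eq:lower}\\
\sum_{j>g}\binom bj\gamma(j,0)&\le\frac{4^{h+2}Nb\binom bg\,g!}{n^{g+1}}.\label{eq:tail}
\end{align}
In case (P), let $\mC,\mC'$ be balanced with remainders $B,B'$. Suppose that $I_j(B')=I_j(B)$ for $j<g$, that $I_g(B')>I_g(B)$, and that $n>8hb\binom bg$. Then $I_s(\mC')=I_s(\mC)$ for $s<g$, and $I_s(\mC')>I_s(\mC)$ for $g\le s\le h$.
\end{lemma}
\begin{proof}
We use the description of $\gamma$ from the proof of Proposition~\ref{prop:formula}. Fix a $g$-set $A$ and subspaces $U'\subset U$ of dimensions $g-1$ and $g$. Consider the sequences that list $A$ in some order and continue with $h-g$ simplex columns completing $U$ to $\F_q^h$. They count for $U'$ but not for $U$. By~\eqref{eq:quarter} their weight is at least $g!\,n^{-g}4^{-h}$, which proves~\eqref{eq:lower}.

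The left-hand side of~\eqref{eq:tail} is the weight of the sequences that contain more than $g$ distinct columns of $B$ and whose simplex columns lie in a hyperplane. Choose the hyperplane, $g+1$ positions, and distinct columns of $B$ for these positions. By~\eqref{eq:quarter}, each other position contributes a factor of at most $3/4$. The weight is thus at most
\[
N\,\frac{b\binom bg g!}{n^{g+1}}\sum_{t\ge0}\binom{t+g+1}{g+1}\Big(\frac34\Big)^t,
\]
and the last sum equals $4^{g+2}$.

For the final claim, \eqref{eq:quarter} gives $e_{j+1,s}\le(4h/n)e_{j,s}$. Also $I_{g+i}(B)\le\binom bg b^i$. For $s\ge g$, equation~\eqref{eq:P} then gives
\[
I_s(\mC')-I_s(\mC)\ge e_{g,s}\bigg(1-\binom bg\sum_{i\ge1}\Big(\frac{4hb}n\Big)^i\bigg)>0 .
\]
For $s<g$, it gives equality.
\end{proof}

\begin{theorem}\label{thm:distance}
Let $n\ge q^{12h}$ and $d^*\le h$. In both cases, every optimal code is balanced and its remainder satisfies $d(B)=d^*$. Among the $b$-sets with this property, $B$ has the fewest dependent subsets of size $d^*$.
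\end{theorem}
\begin{proof}
We have $q^{12h}\ge Kq^2hN$, so an optimal code $\mC$ is balanced. Suppose that its remainder $B$ violates the statement, and put $g=d(B)\le h$. Then there is a $b$-set $B'$ with $d(B')\ge g$ that has fewer dependent $g$-subsets than $B$. In both sets, all such subsets have rank $g-1$. Let $\mC'$ be balanced with remainder $B'$.

Put $f=\lfloor(g-1)/2\rfloor$ and choose a non-zero vector on each point of $B$. Distinct $f$-subsets have distinct sums, so $\binom bf\le q^h$. Therefore
\[
\binom bg\le b^2\binom bf^2\le q^{4h}.
\]

In case (P) we have $8hb\binom bg<q^{12h}\le n$. Lemma~\ref{lem:compare} and~\eqref{eq:dual} give $\E[\mC']<\E[\mC]$.

In case (G), equations~\eqref{eq:G}, \eqref{eq:lower} and~\eqref{eq:tail} give
\[
\E[\mC]-\E[\mC']\ge\frac{g!}{4^hn^g}\bigg(1-\frac{16^{h+1}Nb\binom bg}{n}\bigg).
\]
This is positive, since $16^{h+1}Nb\binom bg<q^{10h+4}\le q^{12h}$. In both cases $\mC$ is not optimal, a contradiction.
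\end{proof}

Maximizing the minimum distance and then minimizing the number of words of that weight are the first steps of the minimum aberration criterion for factorial designs~\cite{fh}. They can already determine the code.

\begin{example}
Let $q=2$, $h=12$ and $n\equiv24\pmod{4095}$. The extended Golay code is the unique $[24,12,8]_2$ code, and no $[24,12]_2$ code has larger distance~\cite{ms}. For $n\ge2^{144}$ there is therefore a unique optimal $[n,12]_2$ code up to equivalence. It is generated by $a$ simplex matrices followed by a Golay matrix. Its dual is the unique optimal $[n,n-12]_2$ code.
\end{example}

\begin{corollary}\label{cor:periodic}
Fix $q$, $h$ and $b$, and one of the two cases. There is a family $\mathcal B$ of $b$-sets such that, for all large $a$, the optimal codes of length $aN+b$ are exactly the balanced codes with remainder in $\mathcal B$.
\end{corollary}
\begin{proof}
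By Proposition~\ref{prop:formula}, the difference between the expectations for two remainders is a rational function of $a$. Its sign is eventually constant, and there are finitely many remainders. Now apply Theorem~\ref{thm:structure}.
\end{proof}

\section{Performance for Fixed Redundancy}\label{sec:universal}
In case (P) the family $\mathcal B$ has a simple description, and the optimal codes are best in a stronger sense.

\begin{theorem}\label{thm:universal}
Let $n\ge KhN^{h+1}$. An $[n,n-h]_q$ code $\mC$ is optimal if and only if it is balanced and its remainder maximizes
\[
\big(I_1(B),I_2(B),\dots,I_h(B)\big)
\]
lexicographically among all $b$-sets. Such a code has at least as many information sets of each size as any other $[n,n-h]_q$ code.
\end{theorem}
\begin{proof}
Condition~\eqref{eq:cond} holds, and $n>8hb\binom bg$ for all $g\le h$. By Lemma~\ref{lem:compare}, a lexicographically larger remainder increases some $I_s(\mC)$ and decreases none. By~\eqref{eq:P}, remainders with the same vector give the same $I_s(\mC)$. With Theorem~\ref{thm:structure} and~\eqref{eq:dual}, this proves the characterization.

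For the last claim, the cases $s=0,1$ are clear, so fix $2\le s\le h$. Replacing zero columns does not decrease $I_s$. Hence some code that maximizes $I_s$ has no zero column in its parity-check matrix. It is balanced, by Theorem~\ref{thm:structure} for the objective $P_s-1$. By the first paragraph, its value of $I_s$ is at most $I_s(\mC)$.
\end{proof}

\begin{remark}
The probability of recovering the data from a given number of reads is a non-negative combination of the numbers of information sets of each size. So is the probability that a pattern of independent erasures is correctable. The codes of Theorem~\ref{thm:universal} therefore maximize both among linear codes, for every number of reads and every erasure probability.
\end{remark}

\begin{example}\label{ex:ss}
Case (G) behaves differently. Let $q=2$, $k\ge3$ and $a\ge1$, and let $W_1,W_2\subset\F_2^k$ have codimensions $1$ and $2$. Following the construction of~\cite{ss,bm}, let $\mC^\circ$ be the code with
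\[
m=(a+1)-\mathbf 1_{W_1}-\mathbf 1_{W_2}.
\]
Here $b=2^{k-2}+1$. For $k=5$, its minimum distance is at least $16a+4$. A balanced code of the same length has distance at most $16a+3$, since there is no $[9,5,4]_2$ code.

For a code of distance $d$, the probability of failing after $s$ reads is $\Theta((1-d/n)^s)$ as $s\to\infty$. Hence, for large $n\equiv9\pmod{31}$, no $[n,5]_2$ code is best for every number of reads.
\end{example}

\section{Asymptotic Estimates and Comparisons}\label{sec:estimates}
In this section we are in case (G), so $h=k$. We first compare the optimum with the simplex code $\mS$ of dimension $k$.

\begin{proposition}
Assume~\eqref{eq:cond}, and let $\lambda$ be as in Proposition~\ref{prop:quad} for the objective of the first type. Then
\[
\Eopt[n,k]_q=\E[\mS]+(1+\varepsilon)\,\lambda\,\frac{b(N-b)}{Nn^2},
\]
where $|\varepsilon|\le5000\,q^2k\sqrt{b(N-b)}/n$.
\end{proposition}
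\begin{proof}
An optimal code is balanced, so $\|\delta\|_2^2=b(N-b)/(Nn^2)$ and $\|\delta\|_1\le\sqrt{b(N-b)}/n$. Apply Proposition~\ref{prop:quad} with $\mu'=u$.
\end{proof}

Next, let $\widetilde\E[n,k]_q=\sum_{j\le\min\{b,k\}}\binom bj\gamma(j,j)$ be the first expression in Theorem~\ref{thm:arc}, whether or not an arc exists. Setting $a=0$ in it gives the bound of Theorem~\ref{thm:mds}. At large lengths it is again a lower bound, and the gap reveals the best minimum distance.

\begin{corollary}\label{cor:hard}
Fix $q$ and $k<b<N$, and let $d^*$ be the largest minimum distance of a $[b,b-k]_q$ code. If $a\ge1$ and~\eqref{eq:cond} holds, then
\[
\Eopt[n,k]_q\ge\widetilde\E[n,k]_q,
\]
with equality if and only if a $[b,k]_q$ MDS code exists. If none exists, then as $a\to\infty$,
\[
\Eopt[n,k]_q-\widetilde\E[n,k]_q=\Theta(n^{-d^*}).
\]
\end{corollary}
\begin{proof}
The first claim follows from Theorem~\ref{thm:structure} and Proposition~\ref{prop:formula}. For large $a$, an optimal remainder has $d(B)=d^*$ by Theorem~\ref{thm:distance}. The gap is then bounded below by~\eqref{eq:lower} with $g=d^*$, and above by~\eqref{eq:tail} with $g=d^*-1$.
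\end{proof}

Finally, we show that the factor $k$ in the threshold is needed. Let $q=2$ and
\begin{equation}\label{eq:params}
a=\lfloor k/60\rfloor,\qquad b=2^{k-2}+1,\qquad n=aN+b.
\end{equation}
We identify $\mP$ with $\F_2^k\setminus\{0\}$. At these lengths the quadratic approximation is replaced by one involving $\phi(z)=e^z-1-z$.

\begin{lemma}\label{lem:energy}
Assume~\eqref{eq:params}. Let $\mC$ have multiplicities in $\{a-1,a,a+1\}$ that sum to $n$, and put $\delta=m/n-u$. For $v\ne0$, let $z_v=k\sum_p\delta(p)(-1)^{v\cdot p}$. As $k\to\infty$, uniformly in $\mC$,
\[
N\big(\E[\mC]-\E[\mS]\big)=\sum_{v\ne0}\phi(z_v)+o(1).
\]
\end{lemma}
\begin{proof}
We have $|\delta(p)|\le2/(aN)$, so $\|\delta\|_2^2=O(1/(k^2N))$. Parseval's identity gives $\sum_vz_v^2=O(1)$, and hence $\sum_v\phi(z_v)=O(1)$. Also $\sum_vz_v=0$, because $\delta$ has sum zero.

For $1\le i<k$, put $u_i=N_{k-i}/N\in[2^{-i-1},2^{-i}]$. Let $\avg$ denote the average over subspaces $W$ of codimension $i$, and put $y_W=\delta(W)/u_i$. Then $|y_W|\le2/a$ and $\avg y_W=0$. By double transitivity, $\avg y_W^2\le\|\delta\|_2^2/u_i$. Applying~\eqref{eq:mobius} to the span of $s=k+j$ draws, we obtain
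\[
N\big(\E[\mC]-\E[\mS]\big)=\sum_{j\ge0}\sum_{i=1}^{k-1}\beta_{i,j}X_{i,j},
\]
where
\begin{align*}
\beta_{i,j}&=(-1)^{i-1}2^{\binom i2}\qbin ki_2u_i^s,\\
X_{i,j}&=N\avg\big[(1+y_W)^s-1-sy_W\big].
\end{align*}
Since $\qbin ki_2\le4\cdot2^{i(k-i)}$, we have $|\beta_{i,j}|\le4\cdot2^{-i(i+1)/2-ij}$. For $a\ge4$, Taylor's formula gives $X_{i,j}=O(2^i(j+1)^2(3/2)^j)$. The series thus has a summable majorant that does not depend on $k$ or $\mC$, and we may treat $i$ and $j$ as fixed.

Let $Z_W$ be the sum of $z_v$ over $v\in W^\perp\setminus\{0\}$. It is bounded, and $y_W=(1+o(1))Z_W/k$. Comparing the integral forms of the two Taylor remainders gives
\[
(1+y_W)^s-1-sy_W=(1+o(1))\,\phi(Z_W).
\]
Expanding $e^{Z_W}=\prod_v(1+(e^{z_v}-1))$, with $v,v'$ ranging over $W^\perp\setminus\{0\}$, we get
\[
\phi(Z_W)=\sum_v\phi(z_v)+\frac12\sum_{v\ne v'}z_vz_{v'}+O\Big(\sum_{v\ne v'}z_v^2|z_{v'}|\Big).
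\]
A non-zero vector lies in $W^\perp$ with probability $(2^i-1)/N$. All pairs of distinct non-zero vectors lie in it with the same probability, which is $O(N^{-2})$. Summed over all such pairs, $\sum z_vz_{v'}=O(1)$ and $\sum z_v^2|z_{v'}|=O(\sqrt N)$. It follows that
\[
X_{i,j}=(2^i-1)\sum_{v\ne0}\phi(z_v)+o(1).
\]

Put $D_i=\prod_{l=1}^i(2^l-1)$. Then $\beta_{i,j}\to(-1)^{i-1}2^{-ij}/D_i$. The total coefficient of $\sum_v\phi(z_v)$ is therefore
\[
\sum_{i\ge1}\frac{(-1)^{i-1}2^i}{D_i}=\sum_{i\ge1}(-1)^{i-1}\Big(\frac1{D_{i-1}}+\frac1{D_i}\Big)=1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
For all large $k$ and $n$ as in~\eqref{eq:params}, no optimal $[n,k]_2$ code is balanced.
\end{theorem}
\begin{proof}
Put $L=k2^k/n$, so that $L\to60$, and write $z_v=Lx_v$. For the code $\mC^\circ$ of Example~\ref{ex:ss},
\[
x_v=-\tfrac12\mathbf 1[v\in W_1^\perp]-\tfrac14\mathbf 1[v\in W_2^\perp]+O(2^{-k}).
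\]
Since $\phi(-t)\le t$ for $t\ge0$, and $\phi(z)=O(z^2)$ near $0$, we get
\[
\sum_v\phi(z_v)\le60\big(\tfrac12+\tfrac34\big)+o(1)=75+o(1).
\]

For a balanced code, $x_v=\widehat B(v)+O(2^{-k})$, where $\widehat B(v)=2^{-k}\sum_{p\in B}(-1)^{v\cdot p}$ and $\widehat B(0)\to1/4$. Parseval's identity gives $\sum_{v\ne0}x_v^2=3/16+o(1)$. The sum of $\widehat B(v)^3$ over all $v\in\F_2^k$ is non-negative, since it is proportional to the number of triples in $B$ with sum zero. Hence $\sum_{v\ne0}x_v^3\ge-1/64-o(1)$.

We claim that for $L\ge48$ and all real $x$,
\[
\phi(Lx)\ge(24L-288)x^2+144Lx^3 .
\]
For $x\ge0$ this follows from $\phi(z)\ge z^2/2+z^3/6$. For $x=-t<0$, the inequality $e^{-z}\ge(2-z)/(2+z)$, valid for $z\ge0$, gives $\phi(-Lt)\ge Lt^2/(t+2/L)$. Now use $1/y\ge24-144y$ with $y=t+2/L$.

Summing the claim over $v$, every balanced code satisfies
\[
\sum_v\phi(z_v)\ge216-135-o(1)=81-o(1).
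\]
By Lemma~\ref{lem:energy}, for large $k$ the code $\mC^\circ$ beats all of them.
\end{proof}

\section{Conclusions and Future Work}
We showed that optimal linear codes of dimension or redundancy $h$ are balanced once $n\ge Kq^2hN$, and that this order is sharp for binary codes of dimension $h$. For fixed $q$ and $h$, Problem~\ref{prob} at all large lengths thus reduces to one finite problem for each residue of $n$ modulo $N$. We solved that problem when an arc exists. In general it contains the problem of finding the best minimum distance, so our description does not give an explicit code for every residue.

We have not determined the optimal codes when~\eqref{eq:cond} fails, in particular at constant rate. Theorem~\ref{thm:sharp} suggests that codes of Solomon--Stiffler type play a role just below the threshold. It also remains open whether the order $hN$ is sharp for fixed redundancy, and how the threshold really depends on $q$.

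\end{document}
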